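# On the Cost of Searching Intrinsically High-Dimensional Spaces: Nearest Neighbors, Hubness, and the Limits of Indexing

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that, on data with many independent coordinates, nearest neighbor indexes degrade to a linear scan or to random sampling. We determine what the best index can do, allowing arbitrary preprocessing and adaptive memory access. Let $n$ points and a query have $d\gg\log n$ i.i.d. coordinates with kurtosis $\kappa$ and distortion-rate function $\Delta$. If the addresses probed by a query carry $\alpha d$ nats, the optimal number of bits read to find the nearest neighbor is
$$d\,n^{4\Delta(\alpha)/(\kappa+3)+o(1)}.$$
We also obtain the optimal exponents for reporting the $k$ nearest neighbors and for finding any one of them. For $\alpha=0$ all these exponents are attained by scanning the hubs first. This settles the cell-probe exponent of polynomial-space search in sufficiently high dimension, and the same exponents hold for tree and hash indexes whenever $d\gg\log n$. On the Hamming cube, where all norms are equal, we find the leading constant: in high dimension, and for $1\ll k\ll n$, recall $1-\delta$ costs $(1+o(1))\,nd\log_2(1/\delta)/(2\ln(n/k))$ bits.

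**Keywords:** high-dimensional data, curse of dimensionality, nearest neighbors, hubness, cell-probe complexity, rate-distortion theory

## 1. Introduction

The *curse of dimensionality* has a geometric side and a computational side. Geometrically, distances concentrate and a few central points, the *hubs*, become neighbors of many others. Computationally, indexes lose their advantage over brute force. The geometry is well understood for independent coordinates. Its computational consequences have mostly been established for one family of indexes at a time.

Angiulli (2018) studied both sides. He showed that the chance of a point being selected as a neighbor is governed by its norm and by the kurtosis $\kappa$ of the coordinates. He also fixed the *selectivity* of a query, that is, the fraction of the data that counts as near, and measured the exponent $\gamma$ for which locality-sensitive hashing (LSH) computes $n^\gamma$ distances. He considered two tasks: reporting all the neighbors, and reporting one. In both, the exponent approached that of random sampling as the dimension grew. This raises the question of whether any index can do better, and by how much.

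This work answers the question with three results.

First, we give the exact trade-off, at the level of exponents, between the information in the addresses that a query probes and the amount of data that it reads (Theorem 4). The index may store any functions of the data. When the addresses carry $o(d)$ bits, it is optimal to sort the points by distance from the mean and scan a prefix of the list. In this sense hubness is the only structure that an index can exploit. For the exact nearest neighbor the exponent is $4/(\kappa+3)$, which equals one only for a fair two-point distribution.

Second, the same exponents hold for polynomial-size trees and hash tables with short root-to-node descriptions, however many branches the query follows (Theorem 11).

Third, on the Hamming cube we determine the optimal recall as a function of the number of bits read, including the leading constant (Theorem 12). The best index saves a logarithmic factor over a linear scan, and no more.

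The algorithms are simple, and the main contribution lies in the lower bounds. Their proofs follow each data point until the query has learned a substantial amount about it. Few points reach that stage. Before they do, their distance from the query retains a computable amount of randomness, even in the far tail where the neighbors lie.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the results. Section 5 derives the cell-probe consequences and states their limits, and Section 6 concludes. The Appendix contains the remaining proofs.

## 2. Related Work

Hubness was analyzed by Newman et al. (1983) and Radovanović et al. (2010). The closed form that motivates our exponents is the following.

**Theorem 1 (Adapted from Angiulli, 2018, cf. Theorem 30)** *Let $v_0=4/(\kappa+3)$ and fix $\theta\in(0,1)$. As $d\to\infty$, a point whose squared norm has standard score $z$ belongs to the nearest $\theta$-fraction of the data for a proportion $\Phi\big((\Phi^{-1}(\theta)-z\sqrt{1-v_0})/\sqrt{v_0}\big)$ of the queries.*

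Thus, for a fixed query, $v_0$ is the share of the variance of a squared distance that the norm of the data point leaves unexplained.

Weber et al. (1998), Beyer et al. (1999), and Shaft and Ramakrishnan (2006) linked high-dimensional geometry to the failure of indexing. Pestov (2013) proved an $\Omega(n^{1/4})$ bound for metric trees with decision functions of bounded complexity, on general spaces with concentration of measure. Other bounds concern $k$-d trees (Bazzani and Dasgupta, 2026), search graphs on the sphere (Lu, 2026), and algorithms that sample coordinates (LeJeune et al., 2019). Ram et al. (2009) used sampling to find a point of small rank.

Bounds for unrestricted indexes use the cell-probe model and asymmetric communication (Miltersen et al., 1998). For exact search with $S$ cells of $d^{O(1)}$ bits, Barkol and Rabani (2002) proved that $\Omega(d/\log S)$ probes are needed. Pătraşcu and Thorup (2009) improved the denominator for near-linear space. Pătraşcu (2011) showed, through partial match, that either the query sends $\Omega(d)$ bits or the data side sends $n^{1-\delta}$ bits. These results concern worst-case data and leave the constants unspecified. The average-case bounds of Panigrahy et al. (2010) and Andoni et al. (2017) concern a query planted near a data point, and the bound of Rubinstein (2018) is conditional. Here the query is independent of the data and no complexity assumption is made.

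Our proofs draw on the study of inner products on combinatorial rectangles (Chakrabarti and Regev, 2012; Rao and Yehudayoff, 2022). Rao and Yehudayoff reveal the coordinates of two vectors in opposite orders, an idea that we use in Lemma 9. We also need their Fourier estimate.

**Theorem 2 (Rao and Yehudayoff, 2022, cf. Theorem 7 with $\beta=3/4$, $\delta=1/4$)** *There is $c_0>0$ with the following property. If $Y$ is uniform on a set of $\lceil 2^{3d/4}\rceil$ points of $\{\pm1\}^d$ and $\eta\in\mathbb R$, then $|\mathbf E e^{\mathrm i\eta\langle x,Y\rangle}|\le 2e^{-c_0d\sin^2 2\eta}$ for all but $2^{d/2}$ vectors $x\in\{\pm1\}^d$.*

The closest predecessor of Lemma 13 is the sharp bound of Hadar et al. (2019) for estimating one correlation. Dagan and Shamir (2018) studied the detection of one correlation among many. On the algorithmic side, ordering by norm is familiar in inner product search (Teflioudi et al., 2015). Early rejection of candidates goes back to Wald (1947) and is used in vector search by Gao and Long (2023).

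## 3. Notation

Let $F$ be a distribution on $\mathbb R$ with mean $0$, variance $1$, and finite fourth moment $\kappa$. The query $X$ and the data points $Y^1,\dots,Y^n$ are independent with law $F^d$, and $Y$ denotes a generic data point. Subscripts denote coordinates. All limits are taken as $n\to\infty$ with $d/\ln n\to\infty$. *With high probability* means with probability $1-o(1)$. The standard normal cdf is $\Phi$, and $x_+=\max(x,0)$.

Relative entropy $D$ and mutual information $I$ are measured in nats. The distortion-rate function of $F$ is
$$\Delta(\alpha)=\inf\{\mathbf E(X_1-\hat X_1)^2:\ I(X_1;\hat X_1)\le\alpha\}.$$
It is convex and nonincreasing, with $\Delta(0)=1$. For the normal distribution, $\Delta(\alpha)=e^{-2\alpha}$. For fair signs, $\Delta(\varphi(m))=1-m^2$ for $0\le m\le1$, where $\varphi(m)=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m)$.

We measure closeness by the score
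$$W(x,y)=\frac{d-\|y\|^2+2\langle x,y\rangle}{\sqrt{2(\kappa+3)\,d\ln n}},\qquad G^j=W(X,Y^j).$$
For fixed $x$, a larger score means a smaller Euclidean distance. The set $\mathrm{NN}_k$ consists of the indices $j$ whose score is at least the $k$th largest one.

In task ALL, the answer is a set $O$ of at most $k$ indices, and its *quality* is the recall $\mathbf E|O\cap\mathrm{NN}_k|/k$. In task ONE, the answer is a single index, and its quality is the probability that this index is in $\mathrm{NN}_k$.

**Definition 3** *An* index *has $S\ge2$ cells. The content of each cell is an arbitrary measurable function of the data, with values in a prefix-free set of binary strings fixed in advance for that cell. The query algorithm knows $X$, adaptively probes $t$ cells of total length at most $L$ bits, and returns an answer. One cell is empty, so that the algorithm can stop early. Computation is free, and preprocessing and querying may share random coins. We write $a=t\ln S$ and $b=L\ln2$.*

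Cells of equal length give the usual cell-probe model. In lower bounds we fix the coins to their best value.

A *transcript* $\pi$ is a sequence of at most $t$ pairs (address, content). Let $B_\pi$ be the set of data sets whose cells have those contents. A *rectangle* is an event $A\times B$, where $A$ is a set of queries and $B$ is a set of data sets. The event that the run starts with $\pi$ is a rectangle $A_\pi\times B_\pi$. We use two counting facts:

* Each data set lies in $B_\pi$ for at most $S^l$ transcripts of length $l$. Hence $\sum_{|\pi|=l}\Pr[B_\pi]\le S^l$.
* Each query gives rise to at most $2^L=e^b$ complete transcripts, because their concatenated contents form a prefix-free set.

Let $f_{\pi,j}$ be the density of $Y^j$ given $B_\pi$, with respect to $F^d$. A rectangle $A\times B$ is *$(q,q')$-light for $j$* if $\Pr[A]\ge e^{-q}$ and the density of $Y^j$ given $B$ is at most $e^{q'}$. Null rectangles are ignored.

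## 4. Results

Section 4.1 determines the optimal exponents for arbitrary indexes. Section 4.2 treats trees and hash tables. Section 4.3 determines the leading constant on the Hamming cube.

### 4.1 On the Optimal Exponents for Arbitrary Indexes

Fix $s\in(0,1]$ and let $k=\lceil n^{1-s}\rceil$, so that the selectivity is about $n^{-s}$. For $v\in(0,1]$ define
$$\gamma_{\rm all}=1-s(1-v),\qquad \gamma_{\rm one}=\Big(\sqrt{sv}-\sqrt{(1-s)(1-v)}\Big)_+^2. \tag{1}$$

**Theorem 4** *Fix $\alpha\ge0$ with $\Delta(\alpha)>0$, and let $v=4\Delta(\alpha)/(\kappa+3)$. For either task, let $\gamma$ be its exponent in (1).*

*(i) If $0\le\gamma'<\gamma$, every index with $a\le(\alpha+o(1))d$ and $L\le dn^{\gamma'}$ has quality $o(1)$.*

*(ii) Suppose that $F$ has finite support or a bounded density, and that $\ln d=n^{o(1)}$. If $\gamma'>\gamma$, some index with $t=1$, $S\le e^{\alpha d}+1$, and $L\le dn^{\gamma'}$ has quality $1-o(1)$. For $\alpha=0$, this index is a list of the points of smallest norm.*

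The extra hypotheses in (ii) serve only to store real coordinates with few bits. Table 1 gives examples. Random sampling has exponent $1$ for ALL and $s$ for ONE, so it is optimal only when $\kappa=1$.

| $F$ | $\kappa$ | Nearest neighbor ($s=1$) | ALL, $s=3/4$ | ONE, $s=3/4$ |
|---|---|---|---|---|
| Fair signs | 1 | 1 | 1 | 0.750 |
| Uniform | 9/5 | 5/6 | 7/8 | 0.344 |
| Normal | 3 | 2/3 | 3/4 | 0.175 |
| Exponential | 9 | 1/3 | 1/2 | 0.008 |

Table 1: Optimal exponents for $\alpha=0$.

**Proof of Theorem 4.** Part (ii) is proved in the Appendix. Both parts use the function
$$\chi(g)=\sqrt{gv}+\sqrt{(1-g)(1-v)}=\cos\big(\arcsin\sqrt v-\arcsin\sqrt g\big).$$
It increases strictly on $[0,v]$, and $\gamma_{\rm one}$ is the least $g\in[0,v]$ with $\chi(g)\ge\sqrt s$.

Part (i) has three ingredients. Lemma 5 locates the neighbors. Lemma 6 covers the answers by light rectangles. Proposition 7 bounds the chance of a high score on such rectangles.

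**Lemma 5** *Let $(X_i,\hat X_i)$, $i\le d$, be i.i.d. pairs with a fixed law, independent of the data, such that $\mathbf E[X_i\mid\hat X_i]=\hat X_i$. Put*
$$\hat v=\frac{4\,\mathbf E(X_1-\hat X_1)^2}{\kappa+3},\quad G=W(X,Y),\quad U=W(\hat X,Y),\quad V=G-U.$$
*Fix $u>0$ and $w\in\mathbb R$, and let $\Lambda=(1-\hat v)u^2+\hat vw^2$. Primes denote conditioning on $(X,\hat X)$.*

*(i) $\log_n\mathbf E'\,n^{2(uU+wV)}\to\Lambda$ in probability.*

*(ii) For each $\eta>0$, with high probability,*
$$\Pr{}'[U>(1-\hat v)u-\eta,\ V>\hat vw-\eta]\ge n^{-\Lambda-\eta},\qquad \Pr{}'[U>(1-\hat v)u-\eta]\le n^{-(1-\hat v)u^2+3u\eta}.$$

*(iii) If $0<w\le\min(u,1)$ and $\eta>0$ is small, then with high probability*
$$\Pr{}'[G\ge(1-\hat v)u+\hat vw-\eta^3,\ U\ge(1-\hat v)u+\eta]\le n^{-\Lambda-\eta^2/2}.$$
*If also $u=w$, the same holds with the condition $U\le(1-\hat v)u-\eta$.*

*(iv) The $k$th largest score $G^j$ tends to $\sqrt s$ in probability.*

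**Proof of Lemma 5.** See the Appendix. ■

Fix $h\ge2\ln(nt)$. Call $j$ *exposed* if $f_{\pi,j}(Y^j)>e^h$ for some prefix $\pi$ of the run. Let $E_j$ be the event that $j$ is exposed or belongs to the answer.

**Lemma 6** *(i) The expected number of exposed indices is at most $2b/h+2$.*

*(ii) For any rectangle $\mathcal T$, the event $E_j\cap\mathcal T$ is a disjoint union of rectangles that are $(a+h,2h)$-light for $j$, together with an event of probability at most $2(t+1)e^{-h}$.*

**Proof of Lemma 6.** (i) Fix the query and a complete transcript. The set of $y$ for which some prefix $\pi$ has $f_{\pi,j}(y)>e^h$ has $F^d$-measure at most $te^{-h}$. By independence of the data and a union bound over transcripts, the probability that at least $m$ indices are exposed is at most $e^b(nte^{-h})^m\le e^{b-mh/2}$. Now sum $\min(1,e^{b-mh/2})$ over $m\ge1$.

(ii) If $j$ is exposed, record the transcript $\pi$ just before the first exposure, and the next address. Otherwise record the complete transcript $\pi$. This splits $E_j\cap\mathcal T$ into rectangles $A\times B$. Indeed, given what was recorded, exposure depends only on the data and the answer depends only on the query.

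In every case $B\subseteq B_\pi\cap\{f_{\pi,j}(Y^j)\le e^h\}$. Therefore
$$\text{the density of $Y^j$ given $B$ is at most } e^h\Pr[B_\pi]/\Pr[B]. \tag{2}$$
Fix one of the $t+1$ possible lengths of $\pi$. The sets $A\times B_\pi$ are disjoint, so the rectangles with $\Pr[B]<e^{-h}\Pr[B_\pi]$ have total probability at most $e^{-h}$. The sum of $\Pr[B_\pi]$ over all the rectangles of this length is at most $S^t=e^a$. Hence those with $\Pr[A]<e^{-a-h}$ also have total probability at most $e^{-h}$. All remaining rectangles are light. ■

**Proposition 7** *Fix $p>1$, $\beta\ge1$, $z>0$, and $\delta>0$. Let*
$$\sigma=1-v_0+\beta^2v_0,\qquad m=p\sigma-(p-1)\beta^2v.$$
*There are $\epsilon>0$ and sets $\mathcal X_n\subseteq\{\|x\|\le2\sqrt d\}$, with $\Pr[X\in\mathcal X_n]\to1$, such that the following holds for large $n$. Let $E$ be a disjoint union of rectangles that are $((\alpha+\epsilon)d,\epsilon d)$-light for $j$ and lie in $\mathcal T_j=\{X\in\mathcal X_n,\ \|Y^j\|\le5\sqrt d\}$. Then*
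$$\Pr[E,\ W(\beta X,Y^j)\ge z]\le\Pr[E]^{1-1/p}\,n^{-z^2/m+\delta}.$$

**Proof of Proposition 7.** We show that the logarithmic moment generating function of the score is strongly convex on each light rectangle. This requires two lemmas.

**Lemma 8** *Every distribution $\nu$ on $\mathbb R$ with finite variance satisfies $(1-\operatorname{Var}\nu)_+^2\le16\kappa\,D(\nu\|F)$. Moreover, $\Delta$ is continuous on $[0,\infty)$.*

**Proof of Lemma 8.** Let $c$ be the mean of $\nu$ and write $D=D(\nu\|F)$. We use the variational formula for relative entropy, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and the bound $\mathbf E(X_1-c)^4\le8\kappa(1+c^2)^2$. For $\lambda>0$ they give
$$\lambda\operatorname{Var}\nu\ge-\ln\mathbf Ee^{-\lambda(X_1-c)^2}-D\ge\lambda(1+c^2)-4\kappa\lambda^2(1+c^2)^2-D.$$
Optimizing in $\lambda$ yields $\operatorname{Var}\nu\ge(1+c^2)(1-4\sqrt{\kappa D})$, which proves the inequality. Applying it to the conditional laws of $X_1$ given $\hat X_1$ shows that $\Delta(\alpha)\ge1-4\sqrt{\kappa\alpha}$. This gives continuity at $0$, and convexity gives it elsewhere. ■

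**Lemma 9** *Let $R$ be $(q,q')$-light for $j$, write $Y=Y^j$, and suppose that $\|X\|,\|Y\|\le5\sqrt d$ on $R$. Let $T=\langle X,Y\rangle-\|Y\|^2/(2\beta)$ and $\lambda\ge0$. Let $\mathbf E_\lambda$ refer to the law of $(X,Y)$ given $R$, tilted by $e^{\lambda T}$. Under this law put $Z=\sqrt\lambda(X+Y)+\Gamma$, where $\Gamma$ is an independent standard normal vector.*

*Given $Z$, the vectors $X$ and $Y$ are independent, and their conditional laws $\nu_Z,\nu'_Z$ satisfy*
$$\mathbf E_\lambda D(\nu_Z\|F^d)\le q+120\lambda d,\qquad \mathbf E_\lambda D(\nu'_Z\|F^d)\le q'+120\lambda d. \tag{3}$$
*With $P_i=\mathbf E_\lambda[\operatorname{Var}(X_i\mid X_{<i},Z)\mid Z]$ and $Q_i=\mathbf E_\lambda[\operatorname{Var}(Y_i\mid Y_{>i},Z)\mid Z]$,*
$$\frac{\partial^2}{\partial\lambda^2}\ln\mathbf E[e^{\lambda T}\mid R]\ge\mathbf E_\lambda\sum_{i=1}^dP_iQ_i. \tag{4}$$

**Proof of Lemma 9.** The density of $Z$ given $(x,y)$ contains the factor $e^{-\lambda\langle x,y\rangle}$. It cancels the only interaction between $x$ and $y$, which proves conditional independence. This is the classical Hubbard–Stratonovich device.

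Since $T$ ranges over an interval of length at most $63d$, the tilted density of $X$ is at most $e^{q+63\lambda d}$. Conditioning on $Z$ increases the expected relative entropy by
$$I(X;Z)\le I(X,Y;Z)\le\tfrac\lambda2\mathbf E_\lambda\|X+Y\|^2\le50\lambda d.$$
The same argument applies to $Y$, and (3) follows.

The left side of (4) is the tilted variance of $T$, which is at least $\mathbf E_\lambda\operatorname{Var}(T\mid Z)$. Condition on $Z$ and set
$$\xi_i=X_i-\mathbf E_\lambda[X_i\mid X_{<i}],\qquad\eta_i=Y_i-\mathbf E_\lambda[Y_i\mid Y_{>i}].$$
The products $\xi_i\eta_i$ are centered and mutually orthogonal, with second moments $P_iQ_i$. They are also orthogonal to every function of $Y$. Now $X_l$ is orthogonal to $\xi_i$ for $l<i$, and $Y_l$ is orthogonal to $\eta_i$ for $l>i$. Only the term $X_iY_i$ of $T$ therefore contributes to $\mathbf E_\lambda[T\xi_i\eta_i]$, and this expectation equals $P_iQ_i$. Bessel's inequality gives $\operatorname{Var}(T\mid Z)\ge\sum_iP_iQ_i$. ■

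**Proof of Proposition 7 (continued).** Let $u=z/m$ and $0<\epsilon<1$. Define $\mathcal X_n$ by three conditions on $x$:

* $\sum_ix_i^4\le2\kappa d$;
* the empirical distribution of the coordinates of $x$ is within quadratic Wasserstein distance $\epsilon$ of $F$;
* $\mathbf E\,n^{2puW(\beta x,Y)}\le n^{\sigma p^2u^2+\delta/2}$.

The second condition implies $\|x\|\le2\sqrt d$. All three hold with high probability, by the law of large numbers and Lemma 5(i) with $\hat X=0$.

Apply Lemma 9 to a rectangle $R$ of $E$, with $120\lambda\le\epsilon$. Let $J$ be an independent uniform coordinate and $M=(Z,J,X_{<J})$. The chain rule and (3) give $I(X_J;M)\le\alpha+2\epsilon$.

The law of $X_J$ is a mixture of empirical distributions of points of $\mathcal X_n$. We can therefore construct $X^*\sim F$, conditionally independent of $M$ given $X_J$, with $\mathbf E_\lambda(X^*-X_J)^2\le\epsilon^2$. Then $I(X^*;M)\le\alpha+2\epsilon$. The definition of $\Delta$ and the triangle inequality give
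$$\frac1d\,\mathbf E_\lambda\sum_iP_i=\mathbf E_\lambda\operatorname{Var}(X_J\mid M)\ge\big(\sqrt{\Delta(\alpha+2\epsilon)}-\epsilon\big)_+^2.$$

Next, $\mathbf E_\lambda\sum_iP_i^2\le\mathbf E_\lambda\sum_iX_i^4\le2\kappa d$. Lemma 8, Jensen's inequality, the chain rule, and (3) give $\mathbf E_\lambda\sum_i(1-Q_i)_+^2\le32\kappa\epsilon d$. By Cauchy–Schwarz,
$$\frac1d\,\mathbf E_\lambda\sum_iP_iQ_i\ge\big(\sqrt{\Delta(\alpha+2\epsilon)}-\epsilon\big)_+^2-8\kappa\sqrt\epsilon=:\Delta_\epsilon.$$
As $\epsilon\to0$, the number $v_\epsilon=4\Delta_\epsilon/(\kappa+3)$ tends to $v$.

Let $K_R(r)=\log_n\mathbf E[n^{2rW(\beta X,Y^j)}\mid R]$. The parameter $r$ corresponds to $\lambda=2\beta r\sqrt{2\ln n/((\kappa+3)d)}$, which tends to zero uniformly on $[0,pu]$. For large $n$, (4) therefore gives $K_R''\ge2\beta^2v_\epsilon$ on this interval. Since $K_R(0)=0$,
$$K_R(u)\le K_R(pu)/p-(p-1)\beta^2v_\epsilon u^2.$$
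The third condition on $\mathcal X_n$ gives $\sum_R\Pr[R]\,n^{K_R(pu)}\le n^{\sigma p^2u^2+\delta/2}$. Hölder's inequality now yields
$$\sum_R\Pr[R]\,n^{K_R(u)}\le\Pr[E]^{1-1/p}\,n^{(p\sigma-(p-1)\beta^2v_\epsilon)u^2+\delta/2}\le\Pr[E]^{1-1/p}\,n^{mu^2+\delta},$$
provided $\epsilon$ is small. Markov's inequality completes the proof, because $mu^2-2uz=-z^2/m$. ■

**Proof of Theorem 4 (continued).** By increasing $\gamma'$, we may assume that $\gamma'>1-s$ for ALL and $\gamma'>0$ for ONE. Consider
$$\Psi(p)=\gamma'+\frac{1-\gamma'}p-\frac s{v+p(1-v)}.$$
For ALL, we have $\Psi(1)=1-s$ and $\Psi'(1)=\gamma'-\gamma_{\rm all}<0$. Choose $p>1$ with $\Psi(p)<1-s$.

For ONE with $v<1$, choose $p^2=v(1-\gamma')/(\gamma'(1-v))$, which exceeds $1$ because $\gamma'<v$. Then
$$\Big(\gamma'+\frac{1-\gamma'}p\Big)\big(v+p(1-v)\big)=\chi(\gamma')^2<s,$$
so $\Psi(p)<0$. For ONE with $v=1$, every large $p$ gives $\Psi(p)<0$.

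Apply Proposition 7 with this $p$, with $\beta=1$, and with $0<z<\sqrt s$. Apply Lemma 6 with $h=\epsilon d/3$, which is admissible because $t=O(d)$ and $d\gg\ln n$. It gives $\sum_j\Pr[E_j]=O(n^{\gamma'})$.

If $\|X\|\le2\sqrt d$ and $G^j\ge0$, then $\|Y^j\|\le5\sqrt d$. Let $N$ count the returned indices with $G^j\ge z$. By Lemma 6(ii), Proposition 7, and concavity,
$$\mathbf E[N;\,X\in\mathcal X_n]\le n^{1/p}\Big(\sum_j\Pr[E_j]\Big)^{1-1/p}n^{-z^2/(v+p(1-v))+\delta}+2n(t+1)e^{-h}.$$
The last term tends to zero. The exponent bounding the first term tends to $\Psi(p)$ as $z\uparrow\sqrt s$ and $\delta\downarrow0$. Suitable $z$ and $\delta$ thus make the bound $o(k)$ for ALL and $o(1)$ for ONE. By Lemma 5(iv), with high probability every member of $\mathrm{NN}_k$ has score at least $z$. The quality is therefore $o(1)$. ■

### 4.2 On Trees and Hash Tables

A search that opens many buckets or backtracks through a tree can have $a\gg d$. The exponents for $\alpha=0$ still apply if each branch is chosen from the information along its own path.

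**Definition 10** *A* tree index *is a data-dependent rooted tree whose nodes have distinct labels in $\{1,\dots,S\}$ and store binary strings. The* record *of a node lists the labels and strings on the path from the root to that node. There are at most $2^L$ possible records. The root is visited. Whether a child of a visited node is visited is an arbitrary function of the query, the child's label, and the parent's record. A record may name one data point. The answer is chosen, in any way, among the* candidates *named by visited nodes.*

This covers LSH with polynomially many tables and buckets, including multi-probe variants and data-dependent hash functions. It also covers range search in metric trees and $k$-d trees whose decision functions have finite descriptions.

**Theorem 11** *For either task, let $\gamma$ be the exponent (1) with $v=v_0=4/(\kappa+3)$. Consider tree indexes with $S=n^{O(1)}$ and $L\le dn^{o(1)}$. If $0\le\gamma'<\gamma$, visiting at most $n^{\gamma'}$ nodes in expectation gives quality $o(1)$. If $\gamma'>\gamma$, quality $1-o(1)$ is attainable with that many visits.*

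**Proof of Theorem 11.** For the upper bound, use a star whose leaves name the points of smallest norm, as in the proof of Theorem 4(ii). For the lower bound, Markov's inequality lets us fix the coins at the price of an arbitrarily small increase in $\gamma'$.

Put $U^j=W(0,Y^j)$, and fix $z>z_0\ge0$. Apply Proposition 7 with $\alpha=0$, $\beta=p$, and threshold $p(z-z_0)$. Then $m\le p^2(v+1/p)$. Let $h=\epsilon d/2$.

For a record $\pi$, let $B_\pi$ be the set of data sets whose tree contains that record, and define $f_{\pi,j}$ as before. Then $\sum_\pi\Pr[B_\pi]\le S$. Call $j$ exposed at a node with record $\pi$ if $f_{\pi,j}(Y^j)>e^h$. By adding a constant root, we may assume that nothing is exposed at the root.

The probability that some node has at least $r$ exposed indices is at most $2^L(ne^{-h})^r$. This is at most $e^{-h}$ for $r=\lceil2L/h\rceil+2=n^{o(1)}$.

Let $E_{j,\nu}$ be the event that node $\nu$ is visited and one of the following holds:

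* $j$ is exposed at $\nu$ but not at its parent;
* $j$ is named by $\nu$ and is not exposed at $\nu$.

If $j$ is a candidate, then some $E_{j,\nu}$ occurs. Also,
$$\sum_{j,\nu}\Pr[E_{j,\nu}]\le(r+1)n^{\gamma'}+nSe^{-h}\le n^{\gamma'+o(1)}.$$
Split $E_{j,\nu}\cap\mathcal T_j$ according to the record $\pi$ of the parent in the first case, and of $\nu$ in the second. The pieces are disjoint rectangles satisfying (2). A piece that is not $(h,2h)$-light has probability at most $e^{-h}\Pr[B_\pi]$. Over all $j$ and $\nu$, such pieces contribute at most $2nS^2e^{-h}=o(1)$.

If $G^j\ge z$ and $U^j\le z_0$, then $W(pX,Y^j)=pG^j-(p-1)U^j\ge p(z-z_0)$. On $\{X\in\mathcal X_n\}$, the expected number of candidates with these two properties is therefore at most
$$(nS)^{1/p}\,n^{\gamma'+o(1)-(z-z_0)^2/(v+1/p)+\delta}+o(1). \tag{5}$$
For large $p$ and small $\delta$, the exponent is arbitrarily close to $\gamma'-(z-z_0)^2/v$.

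If $v=1$, then $U^j=0$ for all $j$. Taking $z_0=0$ and $z$ slightly below $\sqrt s$ finishes the proof, by Lemma 5(iv).

If $v<1$, choose
$$(u,w)=(\sqrt s,\sqrt s)\ \text{ for ALL},\qquad (u,w)=\Big(\sqrt{\tfrac{1-\gamma}{1-v}},\sqrt{\tfrac\gamma v}\Big)\ \text{ for ONE}.$$
Let $\Lambda=(1-v)u^2+vw^2$, which equals $s$ for ALL and $1$ for ONE. In both cases $(1-v)u+vw=\sqrt s$ and $\gamma-vw^2=1-\Lambda$.

Take $z=\sqrt s-\eta^3$ and $z_0=(1-v)u+\eta$, with $\eta$ small. Then (5) can be made $o(n^{1-\Lambda})$. By Lemma 5(iii) with $\hat X=0$, the number of all data points with $G^j\ge z$ and $U^j>z_0$ is also $o(n^{1-\Lambda})$ in probability. Lemma 5(iv) completes the proof. ■

### 4.3 On the Exact Cost in the Hamming Cube

For fair signs the exponent of ALL is one. The next result resolves the factor $n^{o(1)}$.

**Theorem 12** *Let $F$ be uniform on $\{\pm1\}$, let $d\ge\ln^4n$ and $1\le k=o(n)$, and put $\ell=\ln(n/k)$. Fix $c>0$, let $\varrho=1-e^{-c}$, and consider task ALL with the reading budget*
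$$b=(c+o(1))\,\frac{nd}{2\ell}.$$

*(i) Every index with $a=o(d/\ell)$ has recall at most $\varrho+o(1)$ if $k\to\infty$, and at most $\varrho(1+\ln(1/\varrho))+o(1)$ if $k=1$.*

*(ii) For every $\varrho'<\varrho$, some index of $O(nd)$ bits, with $t=O(n)$ and $S=O(n\ell)$, has recall at least $\varrho'$ for large $n$.*

The index in (ii) satisfies the hypothesis of (i) when $d\gg n\ln^2n$. In that regime, and for $k\to\infty$, recall $1-\delta$ costs
$$L=(1+o(1))\,\frac{nd\,\log_2(1/\delta)}{2\ln(n/k)}$$
bits. Finding the nearest neighbor with any fixed probability in $(0,1)$ costs $\Theta(nd/\ln n)$ bits.

**Proof of Theorem 12.** Part (ii) is proved in the Appendix. For (i), let $g_j=\langle X,Y^j\rangle/\sqrt d$. Fix $y>0$ and define $\tau$ by $1-\Phi(\tau)=yk/n$. Then $\tau^2\sim2\ell$ and $\tau=O(d^{1/8})$.

Define $E_j$ using $h=d\tau^{-3/2}$, which is admissible since $t=o(d)$. Let $\Pr_j$ be the law of the query and the data tilted by $e^{\tau g_j}$. Recall that $\mathbf Ee^{\tau g_j}\le e^{\tau^2/2}$.

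On $\{\pm1\}$, Pinsker's inequality gives $1-\operatorname{Var}\nu\le2D(\nu\|F)$. Also $P_iQ_i\ge1-(1-P_i)-(1-Q_i)$. For a $(q,q')$-light rectangle $R$, Lemma 9 and the chain rule therefore show that $H_R(u)=\ln\mathbf E[e^{ug_j}\mid R]$ satisfies
$$H_R''(u)\ge1-\frac2d\big(q+q'+240u\sqrt d\big)\qquad(u\ge0). \tag{6}$$
We first bound the chance of $E_j$ under the tilted law, and then pass to the original law.

**Lemma 13** $\ \frac1n\sum_j\Pr_j[E_j]\le\varrho+o(1)$.

**Proof of Lemma 13.** Fix $j$. Partition the whole space according to four items: the complete transcript $\Pi=\pi$, whether $j$ is returned, whether $j$ is exposed, and the level $l=\lceil\ln f_{\pi,j}(Y^j)\rceil_+\in\{0,\dots,d\}$. Each piece $R=A\times B$ is a rectangle. As in (2), it is $(q_R,q'_R)$-light with
$$q_R=\ln\frac1{\Pr[A]},\qquad q'_R=l+\ln\frac{\Pr[B_\pi]}{\Pr[B]}.$$
Jensen's inequality gives
$$\mathbf Eq_R\le\ln\sum_R\Pr[B]\le a+\ln2,\qquad \mathbf E\ln\frac{\Pr[B_\pi]}{\Pr[B]}\le\ln(2d+2).$$
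Let $I_j=I(Y^j;\Pi)=\mathbf E\ln f_{\Pi,j}(Y^j)$. Since $x\ln x\ge-1$, we have $\mathbf El\le I_j+2$. By independence, $\sum_jI_j\le I(Y^1,\dots,Y^n;\Pi\mid X)\le b$.

Integrate (6) twice on $[0,\tau]$ and average over $R$, using $\mathbf EH_R'(0)=\mathbf Eg_j=0$. Uniformly in $j$,
$$\sum_R\Pr[R]\ln\frac{\Pr[R]}{\Pr_j[R]}=\ln\mathbf Ee^{\tau g_j}-\mathbf EH_R(\tau)\le\frac{\tau^2}d\big(I_j+a+O(\tau\sqrt d)\big)=\frac{\tau^2I_j}d+o(1).$$
The average of the right side over $j$ is at most $c+o(1)$.

Let $\bar p$ and $\bar q$ be the averages of $\Pr[E_j]$ and $\Pr_j[E_j]$. The partition determines $E_j$, so data processing and joint convexity give
$$\bar p\ln\frac{\bar p}{\bar q}+(1-\bar p)\ln\frac{1-\bar p}{1-\bar q}\le c+o(1).$$
By Lemma 6(i), $\bar p\le(k+2b/h+2)/n\to0$. Hence $\bar q\le1-e^{-c}+o(1)$. ■

**Lemma 14** *Uniformly in $j$, $\ \Pr[E_j,\ g_j\ge\tau]\le\frac{yk}n\big(\Pr_j[E_j]+o(1)\big)$.*

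**Proof of Lemma 14.** By Lemma 6(ii), at a cost of $o(1/n)$ we may replace $E_j$ by a subset $E$ that is a disjoint union of $(o(d),o(d))$-light rectangles. Let $\mu_n$ be the sub-probability law of $g_j-\tau$ under $\Pr_j$ restricted to $E$.

Since $\tau^4=o(d)$, the moment generating function of $g_j-\tau$ under $\Pr_j$ tends to $e^{u^2/2}$ for every real $u$. It therefore suffices to treat a sequence $j=j_n$ along which $\mu_n$ converges weakly to a measure $\mu$, of mass $m$ say. The moment generating functions $M_n$ of $\mu_n$ then converge to that of $\mu$, denoted $M$, and $M(u)\le e^{u^2/2}$.

By (6), $H_R''\ge1-\epsilon_n$ on $[0,2\tau]$ for all the rectangles of $E$, where $\epsilon_n\to0$. Thus $M_n(u)e^{-(1-\epsilon_n)u^2/2}$ is a sum of log-convex functions on $[-\tau,\tau]$, and so is convex. Its limit $M(u)e^{-u^2/2}$ is convex and bounded on $\mathbb R$, hence constant. Consequently $\mu=m\,\mathcal N(0,1)$.

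We need this limit at the finer scale $1/\tau$. On each rectangle, use the vector $Z$ of Lemma 9 with $\lambda=\tau/\sqrt d$. Given $Z$, the laws of $X$ and $Y^j$ are their laws on the rectangle, tilted by $e^{\sqrt\lambda\langle Z,\cdot\rangle}$. Except with probability $e^{-d/2}$ we have $\|Z\|\le3\sqrt d$, and then all their atoms are at most $2^{-d}e^{o(d)}$.

A law with such atoms is a mixture of uniform laws on sets of size $\lceil2^{3d/4}\rceil$. It also gives probability $e^{-\Omega(d)}$ to any set of size $2^{d/2}$. Theorem 2 therefore bounds the characteristic function of $\mu_n$:
$$|\hat\mu_n(\omega)|\le2e^{-c_0\omega^2}+e^{-\Omega(d)}\qquad(|\omega|\le\tau^2).$$

Let $\zeta$ have characteristic function $(1-|\omega|)_+$. By Fourier inversion and dominated convergence, the convolution of $\mu_n$ with the law of $\zeta/\tau^2$ has density at most
$$\frac1{2\pi}\int_{-\tau^2}^{\tau^2}|\hat\mu_n(\omega)|\,\mathrm d\omega=\frac{m+o(1)}{\sqrt{2\pi}}.$$
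Since $|\zeta|/\tau^2\le\tau^{-3/2}$ with probability $1-o(1)$, it follows that
$$\int_{[0,\infty)}e^{-\tau x}\mu_n(\mathrm dx)\le(1+o(1))\,\frac{m+o(1)}{\sqrt{2\pi}}\int_{-\tau^{-3/2}}^\infty e^{-\tau x}\,\mathrm dx=\frac{m+o(1)}{\tau\sqrt{2\pi}}.$$
To obtain $\Pr[E,\ g_j\ge\tau]$, multiply the left side by $e^{-\tau^2}\mathbf Ee^{\tau g_j}\le e^{-\tau^2/2}$. Finally, $e^{-\tau^2/2}/(\tau\sqrt{2\pi})\sim yk/n$. ■

**Proof of Theorem 12 (continued).** The $g_j$ are i.i.d. By Cramér's theorem, which applies because $\tau=o(d^{1/6})$, the number $N$ of indices with $g_j\ge\tau$ is binomial with mean $(1+o(1))yk$. If $N\ge k$, every member of $\mathrm{NN}_k$ has $g_j\ge\tau$. By Lemmas 13 and 14, the recall is at most
$$y\varrho+\Pr[N<k]+o(1).$$
If $k\to\infty$, the middle term vanishes for each $y>1$, and we let $y\downarrow1$. If $k=1$, it tends to $e^{-y}$, and we take $y=\ln(1/\varrho)$. ■

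## 5. Relationship with the Curse of Dimensionality Conjecture

In high enough dimension, an index with few probes automatically has $a=o(d)$. Theorem 4 then determines the ordinary cell-probe exponent.

**Corollary 15** *(i) Assume the hypotheses of Theorem 4(ii), and let $\gamma$ be the exponent (1) with $v=4/(\kappa+3)$. Suppose that $d\ge n^\gamma$. Among indexes with cells of $d$ bits and $\ln S=n^{o(1)}$, the least number of probes attaining any fixed quality in $(0,1)$ is $n^{\gamma+o(1)}$.*

*(ii) On the Hamming cube, with $d=n^{o(1)}$ and cells of $n^{o(1)}$ bits, finding the nearest neighbor with probability bounded away from zero requires $t\log_2S\ge(1-o(1))d$.*

**Proof of Corollary 15.** (i) If $t\le n^{\gamma'}$ with $\gamma'<\gamma$, then $a=o(d)$ and $L\le dn^{\gamma'}$, so Theorem 4(i) applies. For the upper bound, cut the list of Theorem 4(ii) into cells.

(ii) Suppose that $a\le\alpha d$ along a subsequence, with $\alpha<\ln2$. Then $L=n^{o(1)}$, whereas the exponent in Theorem 4 is $\Delta(\alpha)>0$. ■

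Part (ii) is the $\Omega(d/\log S)$ bound of Barkol and Rabani with the optimal constant, on independent uniform inputs. A table of all answers attains it.

The curse of dimensionality conjecture, as stated by Pestov (2013), asks for more. It asserts that polynomial space forces $d^{\omega(1)}$ query time when $\log n\ll d=n^{o(1)}$. We do not prove this. For unrestricted indexes, our bounds say nothing once $t\ln S\gg d$. In that range, our polynomial lower bounds cover only the tree indexes of Theorem 11.

## 6. Concluding Discussion

The constant $4/(\kappa+3)$ in the closed form for hubness also fixes the cost of search. The norm of a data point explains part of its distance from a query, and the probed addresses explain a further part, as measured by the distortion-rate function. The remaining fraction $v=4\Delta(\alpha)/(\kappa+3)$ must be resolved by reading data, and no encoding or adaptive strategy improves the resulting exponents.

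The observed decay of LSH towards random sampling therefore reflects a limit on all indexes only for fair two-point coordinates. For every other distribution considered here, scanning the hubs first gives a polynomial gain.

Two questions remain open: the leading constant in Theorem 12 for bounded $k$, and the exponents of unrestricted indexes when $t\ln S\gg d$.

## Appendix A. Proofs

**Proof of Lemma 5.** (i) Let $C=\hat X+(w/u)(X-\hat X)$, so that $uU+wV=uW(C,Y)$. The coordinates of $C$ are i.i.d. and centered, with finite fourth moment. Put $\lambda=u\sqrt{2\ln n/((\kappa+3)d)}$, which tends to zero. Then
$$\ln\mathbf E'\,n^{2uW(C,Y)}=\lambda^2\sum_i\psi_\lambda(C_i),\qquad\psi_\lambda(c)=\lambda^{-2}\ln\mathbf Ee^{\lambda(1+c^2-(Y_1-c)^2)}.$$
Jensen's inequality and $e^{-x}\le1-x+x^2/2$ give $0\le\psi_\lambda(c)\le\frac12\mathbf E(Y_1-c)^4$. Moreover, $\psi_\lambda(c)\to\frac12\operatorname{Var}((Y_1-c)^2)$ as $\lambda\to0$. Dominated convergence and the law of large numbers show that, in probability,
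$$\frac1d\sum_i\psi_\lambda(C_i)\to\tfrac12\big(\kappa-1+4\mathbf EC_1^2\big).$$
Since $\hat X_1$ and $X_1-\hat X_1$ are orthogonal, $u^2(\kappa-1+4\mathbf EC_1^2)=(\kappa+3)\Lambda$. This proves (i).

(ii) Tilt the conditional law by $n^{2(uU+wV)}$, and fix $0<\zeta<\min(u,\eta)$. Apply (i) at $(u\pm\zeta,w)$ and $(u,w\pm\zeta)$. By Markov's inequality, both $|U-(1-\hat v)u|<\zeta$ and $|V-\hat vw|<\zeta$ hold, except with tilted probability at most $n^{-\zeta^2+o(1)}$. Removing the tilt gives this event probability at least $n^{-\Lambda-2(u+|w|)\zeta-o(1)}$. Taking $\zeta$ small proves the first bound. The second is Markov's inequality with (i) at $(u,0)$.

(iii) On the stated event,
$$(u+\eta)U+wV=wG+(u-w+\eta)U\ge\Lambda+\eta(1-\hat v)u+\eta^2-\eta^3.$$
The limit in (i) at $(u+\eta,w)$ is at most $\Lambda+2\eta(1-\hat v)u+\eta^2$. Markov's inequality gives the bound $n^{-\Lambda-\eta^2+2\eta^3+o(1)}$. When $u=w$, the same calculation at $(u-\eta,w)$ handles the other tail.

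(iv) Given $X$, the scores are i.i.d. If $0<z<\sqrt s$, part (ii) with $z<u=w<\sqrt s$ shows that the conditional mean number of scores above $z$ exceeds $k$ by a power of $n$. If $z>\sqrt s$, part (i) with $u=w=z$ shows that this mean is $o(k)$. The claim follows from Chebyshev's and Markov's inequalities. ■

**Proof of Theorem 4(ii).** Fix $g$ with $\gamma<g<\gamma'$. If $v=1$, all norms are equal, and we store the first $\min(n,\lceil n^g\rceil)$ points. For ALL these are all the points. For ONE they miss $\mathrm{NN}_k$ with probability at most $(1-k/n)^{n^g}\to0$. Assume from now on that $v<1$.

*Quantizing the query.* If $\alpha=0$, take $\hat X=0$ as the only codeword. Otherwise choose a pair $(X_1,\hat X_1)$ with $I(X_1;\hat X_1)<\alpha'<\alpha$ and distortion close to $\Delta(\alpha)$. Replacing $\hat X_1$ by $\mathbf E[X_1\mid\hat X_1]$ increases neither information nor distortion. By continuity, we can ensure that $\hat v<1$ and that the exponent computed from $\hat v$ is below $g$. We write $v$ for $\hat v$ in the rest of the proof.

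Let $f$ be the density of $(X,\hat X)$ relative to the product of its marginals. Draw $\lfloor e^{\alpha d}\rfloor$ independent codewords from the law of $\hat X$. The query goes through them in order and accepts $c$ with probability $e^{-\alpha'd}f(X,c)\mathbf 1\{f(X,c)\le e^{\alpha'd}\}$.

By the law of large numbers, $f(X,\hat X)\le e^{\alpha'd}$ with high probability. Hence some codeword is accepted with high probability, and the query together with its first accepted codeword is within total variation $o(1)$ of $(X,\hat X)$.

*The cells.* The cell of a codeword lists the $\min(n,\lceil n^g\rceil)$ points closest to it, which are those with the largest $U$. The query reads this cell and returns its best $k$ points, or its best point. By Lemma 5(ii), if $1-(1-v)u^2<g$ and $\eta$ is small, then with high probability the list contains every point with $U>(1-v)u-\eta$.

For ALL, take $u=w=\sqrt s$. By Lemma 5(iii) and (iv), all but $o(k)$ members of $\mathrm{NN}_k$ are in the list. This also covers ONE with $s=1$.

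For ONE with $s<1$, choose $g'$ with $\gamma_{\rm one}<g'<\min(v,g)$. Put $u=r\sqrt{(1-g')/(1-v)}$ and $w=r\sqrt{g'/v}$. For $r<1$ close to $1$,
$$\Lambda=r^2<1,\qquad(1-v)u+vw=r\chi(g')>\sqrt s,\qquad1-(1-v)u^2<g.$$
By Lemma 5(ii) with small $\eta$, with high probability the list contains a point of score above $r\chi(g')-2\eta>\sqrt s$. By Lemma 5(iv), that point is in $\mathrm{NN}_k$.

*Precision.* If $F$ has finite support, store the points exactly. If its density is bounded by $K$, then given $X$ a squared distance has density at most $\pi K^2$, as is seen from its first two coordinates. With high probability, all squared distances differ by more than $n^{-3}$ and all coordinates are at most $nd$ in absolute value. Rounding to multiples of $(nd)^{-5}$ then preserves the order of the distances. A point and its label take $O(d\ln(nd))=dn^{o(1)}$ bits. ■

**Proof of Theorem 12(ii).** Choose $0<c'<c$ with $1-e^{-c'}>\varrho'$. Let $\epsilon$ be the reciprocal of a large integer, and put $\tau_0=(1-\epsilon)\sqrt{2\ell}$. Let $N$ be the least multiple of $2/\epsilon$ that is at least $d/\tau_0^2$. Form $M=\lfloor\epsilon d/N\rfloor=\Theta(\ell)$ disjoint blocks of $N$ coordinates.

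*The index.* A random sign vector of length $N$ has inner product exactly $\epsilon N$ with a given one with probability at least $e^{-N\varphi(\epsilon)}/(N+1)$. By a union bound, some codebook of size $e^{N(\varphi(\epsilon)+o(1))}$ contains such a partner for every sign vector. Note that $\varphi(\epsilon)\le\frac{\epsilon^2}2(1+\epsilon^2)$.

Multiply each block of each point by an independent shared random sign mask, and store the number of the partner of the result in a cell. Undoing the masks gives approximations $\hat Y^j$ on the blocks. Store each full point in one further cell.

Define the coordinatewise products $\xi^j=X\cdot Y^j$ and $\sigma^j=Y^j\cdot\hat Y^j$. The masks make all these vectors independent. Each $\xi^j$ is uniform, and $\sigma^j$ sums to $\epsilon N$ on every block.

*The query.* For each $j$, read the block cells in order. Block $r$ gives $Z_r=N^{-1/2}\sum_i\xi^j_i\sigma^j_i$, where the sum runs over that block. Discard $j$ as soon as
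$$\Sigma_r=\sum_{i\le r}\big(\epsilon Z_i-\epsilon^2/2\big)\le-c'.$$
Read the surviving points in full, and return the best $k$ of them.

*Cost.* The walks of different points are i.i.d. Let $T$ be the discarding time of such a walk continued indefinitely. Then
$$\Pr[T>r]\le e^{c'/2}\,\mathbf Ee^{\Sigma_r/2}\le e^{c'/2-r\epsilon^2/8}.$$
A point thus survives with probability $e^{-\Omega(\ell)}$, and the full reads cost $o(nd/\ell)$ in expectation.

The overshoot is at most the fourth root of the sum of the fourth powers of the steps up to $T$. Wald's identity gives
$$\tfrac{\epsilon^2}2\,\mathbf ET\le c'+O\big((\epsilon^4\,\mathbf ET)^{1/4}\big),\qquad\text{and hence}\qquad\tfrac{\epsilon^2}2\,\mathbf ET\le c'+O(\sqrt\epsilon).$$
By Chebyshev's inequality, with high probability the query makes $O(n)$ probes and reads at most $(c'+O(\sqrt\epsilon))\,nd/(2\ell)$ nats. For small $\epsilon$ this is within the budget. The algorithm aborts if either limit would be exceeded.

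*Recall.* With high probability, every member of $\mathrm{NN}_k$ has $g_j\ge\tau_0$. Condition on $g_1,\dots,g_n$ and consider such a member. Its blocks of $\xi^j$ consist of at most $\epsilon d$ draws without replacement from an urn of $d$ signs. By Diaconis and Freedman (1980, Theorem 4), these are within total variation $4\epsilon$ of draws with replacement.

With replacement, $\mathbf EZ_r=\epsilon g_j\sqrt{N/d}\ge\epsilon$, so Hoeffding's lemma makes $e^{-\Sigma_r}$ a supermartingale. The point is therefore discarded with probability at most $e^{-c'}+4\epsilon$. The recall is at least $1-e^{-c'}-4\epsilon-o(1)$, which exceeds $\varrho'$ for small $\epsilon$. ■
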